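\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\newcommand{\mc}{\mathcal}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\Ec}{E_\circ}
\newcommand{\Pc}{P_\circ}

\begin{document}

\begin{center}
\LARGE Beating both sample means without normality:\\ a sharp threshold for common mean estimation\\ under ordered variances
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask whether two samples with a common mean can be combined so as to beat both sample means, at fixed sample sizes and for all symmetric distributions with finite variances. For normal samples this is the theorem of Graybill and Deal. In the nonparametric model it is impossible for every estimator when the variances are unrestricted, but it becomes possible when they are ordered. If the sample with the smaller variance has size $m$ and the other one has size $n\ge3$, an unbiased estimator with this property exists for $n\le(1-C/m)2^{m-1}$, where $C$ is an absolute constant, and no estimator has it for $n\ge 2^{m-1}$. The minimax ratio of the mean squared error to the variance of the optimally weighted mean is $\max(1,n2^{1-m})$, up to a factor $1+O(1/\min(m,n))$. Further, a closed-form estimator of Brown--Cohen type beats the first sample mean for all symmetric distributions as soon as $m,n\ge3$. No moments beyond the second are needed.
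\end{abstract}

\textit{Keywords:} Common mean; Graybill--Deal estimator; Minimax estimation; Oracle inequality; Order constraint; Rademacher sums; Symmetric distributions

\section{Introduction}

We study the finite sample risk of common mean estimators in a nonparametric model. Let $X_1,\dots,X_m\sim F$ and $Y_1,\dots,Y_n\sim G$ be independent observations with a common mean $\mu$ and unknown variances $\sigma_1^2\le\sigma_2^2$. One may think of a few laboratory measurements and many readings from a cheap device. Put
\[
u=\Var(\ol X)=\frac{\sigma_1^2}{m},\qquad v=\Var(\ol Y)=\frac{\sigma_2^2}{n},\qquad v_*=\frac{uv}{u+v}.
\]
An oracle who knows the variances attains $v_*<\min(u,v)$ with a weighted mean. Estimated weights add noise, so it is not clear that combining the samples pays. For normal samples it does. The estimator of \citet{GD} has variance below $\min(u,v)$ for all parameter values once both samples have more than ten observations.

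\citet{SC} carried this estimator and its order restricted versions over to a nonparametric model, where they obtained asymptotic normality and consistency of the jackknife. Their work raises the question whether the finite sample guarantee, which is the original reason for using such estimators, can be carried over as well. \emph{For which $m$ and $n$ is there one estimator that beats both sample means, whatever the shapes of $F$ and $G$?}

Some restriction on the shapes is unavoidable (Lemma~\ref{nosym}). We assume only that $F$ and $G$ are symmetric about $\mu$. The answer then depends on the order constraint. Without it, no estimator stays within any constant factor of $\min(u,v)$. With it, a location equivariant estimator beating both means exists
\[
\text{if}\quad 3\le n\le\max\{m,(1-C/m)2^{m-1}\},\qquad\text{and only if}\quad 3\le n<2^{m-1}.
\]
The obstruction is easy to describe. With probability $2^{1-m}$, all $m$ draws from a symmetric two-point distribution coincide, and an estimator that competes with $\ol X$ must then believe them. The main work is to show that, to first order, nothing worse can happen. We also determine the minimax ratio of the risk to $v_*$, uniformly in the two sample sizes.

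The normal case has a large literature. \citet{KS} refined the sample size condition of Graybill and Deal, and \citet{CS} beat both means for $m=n\ge10$. Closest to our work is \citet{BC}, who beat $\ol X$ for $m\ge2$ and $n\ge3$; see also \citet{Bh80} and \citet{Ku}. Our closed-form estimator is theirs up to the choice of constants, and what is new is its distribution-free analysis. Improvements under ordered variances are due to \citet{Na}, \citet{EP} and \citet{COS}.

Non-normal location families were considered by \citet{Co} and \citet{Bh81}. As far as we know, the conditions in that line of work involve the shape of the distributions, and no single estimator was known to work for all symmetric ones. Recent work on heteroscedastic mean estimation, such as \citet{DLLZ} and \citet{HSS}, allows a different variance for each observation and concerns error rates, not exact domination. Our basic device, conditioning on the absolute errors, is the one used by \citet{Ef} for Student's statistic.

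Section~\ref{sec:bounds} derives risk bounds for the closed-form estimator. Section~\ref{sec:review} reviews the classical estimators and shows that they fail in our model. The threshold and the minimax ratio are given in Section~\ref{sec:main}, and Section~\ref{sec:num} lists some numerical values. Auxiliary results and the longest proof are deferred to the appendices.

\section{Risk bounds for two symmetric samples}
\label{sec:bounds}

Let $\mc S$ be the set of pairs $(F,G)$ that are symmetric about a common point $\mu$ and have positive finite variances. Let $\mc P\subset\mc S$ consist of the pairs with $\sigma_1^2\le\sigma_2^2$. We write $\MSE(\delta)=E(\delta-\mu)^2$ and $k=\min(m,n)$. The letter $C$ denotes absolute constants, which may change from line to line. Put
\[
S_1^2=\frac1m\sum_i(X_i-\ol X)^2,\qquad S_2^2=\frac1n\sum_j(Y_j-\ol Y)^2,\qquad D=\ol Y-\ol X .
\]
For $0<c\le1$ we consider the estimator
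\begin{equation}
\label{est}
\wh\mu_c=\ol X+c\,\Phi,\qquad \Phi=\frac{sD}{s+t},\qquad s=\frac{S_1^2}{m},\qquad t=\frac{S_2^2+D^2}{n},
\end{equation}
with $\Phi=0$ if $s=0$. Thus the spread of the second sample is measured around $\ol X$. All estimators that we construct lie within the range of the data and are equivariant under $x\mapsto ax+b$, $a\ne0$. They are therefore unbiased on $\mc S$.

Write $X_i=\mu+\epsilon_ia_i$ and $Y_j=\mu+\epsilon_j'b_j$, where $a_i,b_j\ge0$ and the signs are independent, uniform on $\{-1,1\}$, and independent of the $a_i$ and $b_j$. Let $\Pc$ and $\Ec$ denote probability and expectation given all $a_i$ and $b_j$. Put
\[
A=\ol X-\mu,\quad B=\ol Y-\mu,\quad U=\frac1{m^2}\sum_ia_i^2,\quad V=\frac1{n^2}\sum_jb_j^2,\quad W=U+V .
\]
Under $\Pc$, the variables $A$ and $B$ are independent and symmetric, with
\begin{equation}
\label{mom}
\Ec A^2=U,\qquad A^2\le mU,\qquad \Ec A^4\le(3-2/m)U^2,\qquad \Ec A^{2j}\le(2j-1)!!\,U^j ,
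\end{equation}
and likewise for $B$. Applying the Cauchy--Schwarz inequality separately to the positive and the negative terms of $A$ shows that
\begin{equation}
\label{signs}
A^2>(m-1)U\quad\Longrightarrow\quad\epsilon_1=\dots=\epsilon_m .
\end{equation}
The event on the right has probability $2^{1-m}$. Since $EU=u$ and $EV=v$, the Cauchy--Schwarz inequality also gives, with $0/0=0$,
\begin{equation}
\label{cs}
E\frac{U^2}{W}\ge\frac{u^2}{u+v}=u-v_*,\qquad E\frac{V^2}{W}\ge\frac{v^2}{u+v}=v-v_* .
\end{equation}
This is the reason why no higher moments of $F$ and $G$ will be needed.

If $U=0$, then $\wh\mu_c=\mu$ and the conditional bounds below are trivial. We therefore assume $U>0$ in their proofs, and put
\[
z=\frac{A^2}{U}\in[0,m],\qquad q=\frac{A^2}{n},\qquad H=s+q+V,\qquad \xi=\frac{2AB}{nH}.
\]
From $S_1^2=mU-A^2$ and $S_2^2=nV-B^2$ we obtain
\begin{equation}
\label{alg}
s=U\Bigl(1-\frac zm\Bigr),\quad s+t=H(1-\xi),\quad \xi^2\le\frac{4qV}{H^2}\le1,\quad t\le2(V+q),\quad \frac sH\le\frac UW .
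\end{equation}

\subsection{Comparison with the first sample mean}

For $m,n\ge3$ let $d=1/k-1/m$ and
\[
\alpha=\frac{(1-1/m)(1-2/m)(1-2/n)}{1+3d}-\frac{3}{8nk},\qquad \beta=1+\frac3n,\qquad \theta=\frac{\alpha^2}{\beta}.
\]
We have $\alpha\ge\frac2{27}-\frac1{24}>0$ if $m=3$, and $\alpha\ge\frac1{16}-\frac1{24}>0$ if $m\ge4$. Also $\alpha\ge1-3/k-2/n-3/(8nk)$, so that
\begin{equation}
\label{theta}
\theta\ge2\alpha-\beta\ge1-14/k .
\end{equation}

\begin{theorem}
\label{first}
Let $m,n\ge3$ and $(F,G)\in\mc S$. Then
\begin{equation}
\label{cond1}
\Ec(\wh\mu_c-\mu)^2\le U-(2c\alpha-c^2\beta)\frac{U^2}{W}.
\end{equation}
In particular, for $c=\alpha/\beta$,
\begin{equation}
\label{gain}
\Var(\wh\mu_c)\le u-\theta(u-v_*)<u .
\end{equation}
If $(1-\theta)n^2<m^2$, for instance if $n\le m$, this estimator has variance less than $\min(u,v)$ throughout $\mc P$.
\end{theorem}

\begin{proof}
Since $\wh\mu_c-\mu=A+c\Phi$, inequality (\ref{cond1}) follows from
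\[
\Ec(A\Phi)\le-\alpha U^2/W\qquad\text{and}\qquad\Ec\Phi^2\le\beta U^2/W .
\]

We begin with the mixed moment. Fix $A$ with $s>0$ and put $h=H-2q=s+V-q$. Averaging $A\Phi=sA(B-A)/\{H(1-\xi)\}$ over the sign of $B$ gives
\[
\Ec(A\Phi\mid A)=\frac{sA^2}{H}\Bigl\{-1+\frac2n\,\Ec\Bigl(\frac{hB^2}{H^2(1-\xi^2)}\Bigm|A\Bigr)\Bigr\}.
\]
Here $H^2(1-\xi^2)\ge H^2-4qV=h^2+4sq$. If $h>0$, then $V\le h+q$ and $sh\le h^2/16+4s^2$ yield
\[
shV\le sh^2+shq\le(s+q/16)(h^2+4sq).
\]
Consequently
\begin{equation}
\label{mixed}
\Ec(A\Phi\mid A)\le-\Bigl(1-\frac2n\Bigr)\frac{sA^2}{H}+\frac{A^4}{8n^2H},
\end{equation}
and this is also true if $h\le0$ or $s=0$.

Since $H=V+U(1-z/m+z/n)$, we have $Wk/n\le H\le W(1+dz)$. Hence the last term in (\ref{mixed}) has mean at most $3U^2/(8nkW)$. Further, $sA^2/H\ge z\phi(z)U^2/W$, where $\phi(z)=(1-z/m)/(1+dz)$ is convex and decreasing. As $\Ec z=1$, Jensen's inequality for the measure $z\,d\Pc$ gives
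\[
\Ec\{z\phi(z)\}\ge\phi(\Ec z^2)\ge\phi(3-2/m)\ge\frac{(1-1/m)(1-2/m)}{1+3d}.
\]
This proves the bound on $\Ec(A\Phi)$.

For the second moment, note that $D^2\le nt$ implies $\Phi^2\le ns/4$. Multiplying the identity $1=(1-\xi)^2(1+2\xi)+\xi^2(3-2\xi)$ by $\Phi^2$, we get
\[
\Phi^2\le\frac{s^2D^2}{H^2}(1+2\xi)+\frac{ns}4\,\xi^2(3-2\xi).
\]
By the symmetry of $B$, we have $\Ec(D^2\xi\mid A)=-4A^2V/(nH)\le0$ and $\Ec(\xi^3\mid A)=0$. Therefore
\[
\Ec(\Phi^2\mid A)\le\frac{s^2(V+A^2)}{H^2}+\frac{3sA^2V}{nH^2}\le\frac{U^2(V+A^2)}{W^2}+\frac{3UA^2}{nW}.
\]
The right side has mean $\beta U^2/W$, which proves (\ref{cond1}).

Now (\ref{gain}) follows from (\ref{cs}). Finally, $u-\theta(u-v_*)<v$ is equivalent to $(1-\theta)u^2<v^2$, and $u/v\le n/m$ on $\mc P$.
\end{proof}

\begin{remark}
Thus $\wh\mu_c$ secures at least the fraction $\theta$ of the oracle's gain over $\ol X$. The proof does not need the observations within a sample to be identically distributed. The condition $m,n\ge3$ cannot be relaxed for location equivariant estimators, by Lemmas~\ref{ties} and~\ref{two}. In particular, the case $m=2$ of the normal theory does not carry over.
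\end{remark}

\subsection{Comparison with the second sample mean}

When $n$ is much larger than $m$, the gain $v-v_*$ can be very small, and a finer bound is required. Put
\[
\mc A=\{A^2\le(m-1/10)U\},\qquad \Delta=\frac{V^2}{mW}+\frac Vn+\frac U{n^2}.
\]

\begin{lemma}
\label{second}
For $n\ge m\ge3$ the following assertions hold.
\begin{itemize}
\item[(i)] $\Ec\{(\wh\mu_1-\mu)^2;\mc A\}\le UV/W+C\Delta$.
\item[(ii)] On $\mc A$ we have $(\wh\mu_1-\mu)^2\le2B^2+Cm^5(V+U/n^2)$.
\item[(iii)] $\Ec\{(\wh\mu_1-\mu)^2;\mc A^c\}\le2^{1-m}(mU+V)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) On $\mc A$ put $\chi=U/s=1+z/(m-z)\le1+10z$. Then $H\ge W/\chi$ and $\chi=1+z\chi/m\le1+z(1+10z)/m$. By (\ref{mom}),
\begin{equation}
\label{chi}
\Ec(z\chi^2;\mc A)\le1+C/m,\qquad\Ec(z^j\chi^2;\mc A)\le C\quad(j=2,3).
\end{equation}
We have $\wh\mu_1-\mu=L+\Phi\xi$ with $L=\{(V+q)A+sB\}/H$. As $|\Phi|\le|D|$, it follows that
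\[
(\wh\mu_1-\mu)^2\le(1+1/n)L^2+(1+n)D^2\xi^2 .
\]
On $\mc A$,
\begin{align*}
\Ec(L^2\mid A)&=\frac{(V+q)^2A^2+s^2V}{H^2}\le\frac{U}{W^2}\Bigl\{z\chi^2\Bigl(V+\frac{Uz}n\Bigr)^2+UV\Bigr\},\\
\Ec(D^2\xi^2\mid A)&\le\frac{4A^2(A^2V+3V^2)}{n^2H^2}\le\frac{4V}{n^2}\,\chi^2z(z+3).
\end{align*}
By (\ref{chi}), the integrals over $\mc A$ are at most $UV/W+C\Delta$ and $CV/n^2$, respectively. Since $UV/(nW)\le\Delta$, assertion (i) follows.

(ii) We have $\wh\mu_1-\mu=wA+(1-w)B$, where $w=t/(s+t)\le\min(1,2V/s)+2q/s$ by (\ref{alg}). Hence $w^2A^2\le4VA^2/s+8A^6/(ns)^2$. On $\mc A$ we have $A^2/s\le10m^2$, and always $A^2\le mU$.

(iii) The estimator lies between $\ol X$ and $\ol Y$, so its squared error is at most $mU+B^2$. Now use (\ref{signs}).
\end{proof}

\section{Review of the classical estimators under ordered variances}
\label{sec:review}

Let $m,n\ge2$, and let $\wt S_1^2,\wt S_2^2$ be the unbiased variance estimators. The Graybill--Deal estimator is
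\[
\wh\mu(\gamma)=\gamma\ol X+(1-\gamma)\ol Y\qquad\text{with}\qquad\gamma=\frac{m\wt S_2^2}{m\wt S_2^2+n\wt S_1^2}.
\]
Under the order constraint, the estimator of \citet{Na} replaces $\gamma$ by $m/(m+n)$ when $\wt S_1^2>\wt S_2^2$. For $m=n$, \citet{EP} interchange the two weights in that event. Both modifications are improvements for normal samples; see \citet[Section~3]{SC} for a survey.

In all three cases the weight depends only on $S_1^2/S_2^2$. Such estimators can be arbitrarily worse than $\ol X$, however large the samples are.

\begin{lemma}
\label{classical}
Let $\gamma$ be a function of $S_1^2/S_2^2$ that is not almost everywhere equal to $1$. Then $\sup_{\mc P}\MSE(\wh\mu(\gamma))/u=\infty$.
\end{lemma}

\begin{proof}
Take $F=N(0,\varepsilon^2)$ and $G=\frac12N(-1,\varepsilon^2)+\frac12N(1,\varepsilon^2)$. With probability $2^{-n}$, all $Y_j$ come from the second component. Given this event, $S_1^2/S_2^2$ has a positive density that does not depend on $\varepsilon$, and $(\ol X,\ol Y)\to(0,1)$ in probability as $\varepsilon\to0$. By Fatou's lemma the risk stays bounded away from zero, whereas $u\to0$.
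\end{proof}

Symmetry cannot simply be dropped from our model. This follows from a contamination argument in the manner of \citet{BS}.

\begin{lemma}
\label{nosym}
Suppose that $\MSE(\delta)\le u$ for all $F,G$ with a common mean and $0<\sigma_1^2\le\sigma_2^2<\infty$. Then $\delta=\ol X$ Lebesgue almost everywhere.
\end{lemma}

\begin{proof}
Take $F=N(\mu,1)$ and $G=(1-\varepsilon)N(0,1)+\varepsilon N(\mu/\varepsilon,1)$, and let $\varepsilon\to0$. We find that $E(\delta-\mu)^2\le1/m$ for all $\mu$ when the $Y_j$ are independent $N(0,1)$ noise. The mean of a normal sample is admissible under squared error loss \citep{Bl}. Strict convexity of the loss therefore forces the randomized estimator $\delta$ to equal $\ol X$ almost everywhere.
\end{proof}

\section{Domination and minimax theory for common mean estimators}
\label{sec:main}

Put $\lambda=n2^{1-m}$. Our main result is the following theorem, which is proved in Appendix~\ref{appB}.

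\begin{theorem}
\label{main}
There is an absolute constant $C$ such that, for all $m,n\ge1$, an unbiased affine equivariant estimator $\wh\mu^*$ has the following properties for all $(F,G)\in\mc P$.
\begin{itemize}
\item[(i)] If $3\le n\le\max\{m,(1-C/m)2^{m-1}\}$, then $\Var(\wh\mu^*)<\min(u,v)$.
\item[(ii)] For all $m$ and $n$, $\Var(\wh\mu^*)\le(1+C/k)\max(1,\lambda)\,v_*$.
\end{itemize}
\end{theorem}

The estimator is explicit. Let $m_0$ be a sufficiently large absolute constant. If $k\le2$, take $\wh\mu^*=\ol X$. If $k\ge3$ and either $n\le m$ or $m<m_0$, take $\wh\mu_c$ with $c=\alpha/\beta$. If $n>m\ge m_0$, take $\wh\mu_1$, except in the range
\begin{equation}
\label{range}
2^{m/3}\le n\le m2^m ,
\end{equation}
where we use the following modification $\wt\mu$.

Let $\eta=4^{-m}$ and $r=S_2/\sqrt n$. Let $M$ be the midrange and $R$ half the range of $X_1,\dots,X_{m-1}$. Let $\mc M$ be the event that
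\begin{itemize}
\item[(M1)] $R>0$, $|X_i-M|\ge(1-\eta)R$ for all $i<m$, and at least $m/3$ of these observations lie on each side of $M$;
\item[(M2)] $|X_m-M|\le3R$ and $r\le R$;
\item[(M3)] $|M-\ol Y|\le m^{1/4}r+\eta R$.
\end{itemize}
Let $\mc C$ be the event that $|D|>\max(10mr,\,2\sqrt m\,S_1)$ and $s\ge\eta^3t$. Define
\begin{equation}
\label{tilde}
\wt\mu=\begin{cases}M&\text{on }\mc M,\\ \ol Y&\text{on }\mc C\setminus\mc M,\\ \wh\mu_1&\text{otherwise.}\end{cases}
\end{equation}

The rule on $\mc C$ discards a first sample that conflicts with the second, unless its values almost coincide. The loss in Lemma~\ref{second}(iii) then matters only when the $a_i$ are almost equal. In that case most sign patterns produce two tight clusters, whose midpoint is almost exactly $\mu$. The rule on $\mc M$ uses this to offset the loss.

\begin{remark}
One observation is left out of $M$ in order to obtain the sharp constant; see (\ref{loo}). Averaging $\wt\mu$ over the $m$ choices of that observation gives a statistic that is symmetric in each sample, with no larger variance.
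\end{remark}

The next result shows that Theorem~\ref{main} is sharp to first order and that it needs the order constraint.

\begin{theorem}
\label{converse}
Let $m,n\ge1$ and let $\delta$ be any estimator, not necessarily unbiased.
\begin{itemize}
\item[(i)] If $\MSE(\delta)<\min(u,v)$ on $\mc P$, then $n<2^{m-1}$. If $\delta$ is also location equivariant, then $n\ge3$.
\item[(ii)] $\sup_{\mc P}\MSE(\delta)/v_*\ge\max(1,\lambda)$.
\item[(iii)] $\sup_{\mc S}\MSE(\delta)/\min(u,v)=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
In each part we may assume that $\MSE(\delta)/u$ is bounded on $\mc P$. Let $F$ be uniform on $\{-1,1\}$ and $G=N(0,\tau^2)$. Lemma~\ref{ties} gives $\MSE(\delta)\ge2^{1-m}$ at this pair. Letting $\tau\to0$ proves (iii).

For $\tau=1$ the pair lies in $\mc P$, with $v=1/n$ and $v_*=1/(m+n)$. This gives $n<2^{m-1}$ in (i) and the bound $\lambda$ in (ii). The rest of (i) is Lemma~\ref{two}. The bound $1$ in (ii) holds because, for normal samples with known variances, the minimax risk over $\mu\in\mathbb R$ is $v_*$.
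\end{proof}

Together, the two theorems give
\[
\inf_\delta\sup_{\mc P}\frac{\MSE(\delta)}{v_*}=\bigl(1+O(1/k)\bigr)\max\bigl(1,n2^{1-m}\bigr).
\]
They also show that the largest $n$ for which both means can be beaten is $(1-O(1/m))2^{m-1}$. We do not determine its exact integer value.

\begin{remark}
The obstruction is not caused by atoms. Suppose that $\MSE(\delta)\to0$ as $\varepsilon\to0$ at the two normal pairs $(N(\pm1,\varepsilon^2),N(\pm1,\tau^2))$. Replacing the second distribution by $N(0,\tau^2)$ multiplies the law of the data by a density with second moment $e^{n/\tau^2}$, so that still $\delta\to\pm1$ in probability. Hence $\liminf\MSE(\delta)\ge2^{1-m}$ at $F=\frac12N(-1,\varepsilon^2)+\frac12N(1,\varepsilon^2)$, $G=N(0,\tau^2)$. Letting $\tau\downarrow1$ or $\tau\downarrow0$ shows that (ii), (iii) and the necessity of $n\le2^{m-1}$ already hold within two-component normal mixtures.
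\end{remark}

\section{Numerical illustration}
\label{sec:num}

The modification (\ref{tilde}) serves to locate the threshold, and we have not tried to make $m_0$ small. For ordinary sample sizes the relevant estimator is $\wh\mu_c$ with $c=\alpha/\beta$. Table~\ref{tab} evaluates the constants of Theorem~\ref{first} for balanced designs. The last four sample sizes occur in the simulations and the chip data of \citet{SC}. With $50$ observations per sample, for example, at least $76\%$ of the oracle's variance reduction is obtained for every pair of symmetric distributions.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrrrrr}\hline
$m=n$&3&5&10&25&50&75&240\\\hline
$c$&0.016&0.171&0.440&0.725&0.852&0.899&0.967\\
$\theta$&0.0005&0.046&0.251&0.588&0.769&0.840&0.947\\\hline
\end{tabular}
\caption{The factor $c=\alpha/\beta$ and the guaranteed fraction $\theta$, the latter rounded down.}
\label{tab}
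\end{table}

\appendix

\section{Miscellaneous results}

\begin{lemma}
\label{ties}
Suppose that $\MSE(\delta)\le Ku$ on $\mc P$ for some $K<\infty$. If $F$ is uniform on $\{-1,1\}$ and $G=N(0,\tau^2)$ with $\tau>0$, then $\MSE(\delta)\ge2^{1-m}$. In particular, for $m\le2$ no estimator has $\MSE(\delta)<u$ throughout $\mc P$.
\end{lemma}

\begin{proof}
Fix $x\in\{-1,1\}$. Consider the pair whose second distribution is $N(x,1)$ and whose first is the mixture of the point mass at $x$ and $N(x,1)$, with weights $1-\varepsilon$ and $\varepsilon$. It lies in $\mc P$, so
\[
(1-\varepsilon)^mE\{\delta(x,\dots,x,Y_1,\dots,Y_n)-x\}^2\le K\varepsilon/m .
\]
Letting $\varepsilon\to0$ shows that $\delta(x,\dots,x,y)=x$ for almost all $y\in\mathbb R^n$. For the pair in the statement, the squared error therefore equals $1$ almost surely on the event that all $X_i$ coincide. This event has probability $2^{1-m}$, which equals $u$ if $m\le2$.
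\end{proof}

The proof of the next lemma is a version of the method of \citet{Bl}.

\begin{lemma}
\label{two}
Let $n\le2$. If $\delta$ is location equivariant and $\MSE(\delta)\le u$ on $\mc P$, then $\delta=\ol X$ Lebesgue almost everywhere.
\end{lemma}

\begin{proof}
We may assume $n=2$, since an observation can be ignored. Take $F=N(\mu,1/4)$ and $G=N(\mu,\tau^2)$ with $\tau^2\ge1/4$. For all these pairs, $\delta'=(\delta+\ol X)/2$ satisfies
\begin{equation}
\label{half}
\MSE(\delta')\le u-\tfrac14E(\delta-\ol X)^2 .
\end{equation}
For $0<\varepsilon<1$ put $\zeta=\varepsilon^{1/\varepsilon}$ and
\[
f(x)=e^{-\zeta x}\int_0^1e^{-wx}\varepsilon w^{\varepsilon-1}\,dw,\qquad\psi(y)=f(|y|^2),\quad y\in\mathbb R^2 .
\]
Let $K=\int\psi<\infty$ and $J=\int|\nabla\psi|^2/\psi$. Then $\psi/K$ is a mixture over $\tau^2\ge1/4$ of the densities of $(Y_1-\mu,Y_2-\mu)$. The mixed location model for both samples has Fisher information at most $1/u+2J/K$. As $\delta'$ has constant bias, the Cram\'er--Rao inequality bounds its risk in that model from below by $u-2u^2J/K$. Comparing with (\ref{half}) at $\mu=0$ gives
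\begin{equation}
\label{blyth}
\int E\{\delta(X_1,\dots,X_m,y)-\ol X\}^2\,\psi(y)\,dy\le8u^2J .
\end{equation}

The density on $(0,1)$ proportional to $e^{-wx}w^{\varepsilon-1}$ has mean at most $\varepsilon\min(1,1/x)$, by comparison with the case $x=0$ and with the gamma distribution. Hence $|f'/f|\le\zeta+\varepsilon\min(1,1/x)$. Also $f(x)\le e^{-\zeta x}\min(1,x^{-\varepsilon})$. Therefore
\[
J=4\pi\int_0^\infty x(f'/f)^2f\,dx\le8\pi\{\Gamma(2-\varepsilon)\zeta^\varepsilon+\varepsilon^2/2+\varepsilon\}\le24\pi\varepsilon .
\]
As $\varepsilon\to0$ we have $\psi\to1$ pointwise, and Fatou's lemma applied to (\ref{blyth}) completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{main}}
\label{appB}

By equivariance we may take $\mu=0$. Steps 1--5 treat $\wt\mu$ in the range (\ref{range}). Their inequalities hold for all sufficiently large $m$, with constants that do not change when $m_0$ is increased. If $U=0$, neither $\mc M$ nor $\mc C$ occurs and $\wt\mu=0$. We thus assume $U>0$ in the conditional estimates. Put
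\[
\Delta'=\Delta+\sqrt m\,2^{-m}V,\qquad\mc B=\{|B|\le m\sqrt V\}.
\]

We use the inequality of \citet{Ho}: a weighted sum of independent uniform signs exceeds $x$ times its standard deviation in absolute value with probability at most $2e^{-x^2/2}$. Since $a_i\le m\sqrt U$, we have $|M|,R\le m\sqrt U$ and $\wt\mu^2\le n^2W$. Hence
\begin{equation}
\label{tail}
\Ec(\wt\mu^2;\mc B^c)\le e^{-m^2/3}W\le\Delta .
\end{equation}
Further, $r^2=V-B^2/n\le V$, and $r^2\ge V/2$ on $\mc B$.

Note that $U$ and $V$ are constants under $\Pc$. If an event implies an inequality between them, we may therefore use that inequality when bounding an integral over the event.

\medskip\noindent\textit{Step 1: The event $\mc M$.} We show that
\begin{equation}
\label{Mbound}
\Ec(M^2;\mc M)\le\frac{U^2}{mW},\qquad\Ec(M^2;\mc M\cap\mc B)\le C\Delta' .
\end{equation}
Split $\mc M$ into $\mc M_0$, $\mc M_1$ and $\mc M_2$ according as $|M|\le\eta R$, $\eta R<|M|\le R/2$ or $|M|>R/2$.

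Suppose that $\mc M_1\cup\mc M_2$ occurs, say with $M>0$. By (M1), the observations $X_1,\dots,X_{m-1}$ form an upper cluster in $[M+R-\eta R,M+R]$ and a lower cluster in $[M-R,M-R+\eta R]$. Every point of the upper cluster is positive and exceeds every point of the lower cluster in absolute value. Thus the $\lceil m/3\rceil$ largest of $a_1,\dots,a_{m-1}$, with ties broken by index, carry the same sign. This gives
\begin{equation}
\label{wrong}
\Pc(\mc M_1\cup\mc M_2)\le2^{1-m/3}.
\end{equation}
It follows that $\Ec(M^2;\mc M)\le(\eta^2+2^{1-m/3})m^2U$. On $\mc M$, conditions (M2) and (M3) give $|B|\le3m^{5/4}\sqrt U$ and hence $V=r^2+B^2/n\le2m^2U$. Thus $U\le3m^2U^2/W$, and the first inequality in (\ref{Mbound}) follows.

For the second inequality, observe that $\eta^2R^2\le\eta^2m^2U\le U/n^2$. So $\mc M_0$ contributes at most $\Delta$.

On $\mc M_1$ the two clusters have opposite signs. Their absolute values lie in two intervals of length $\eta R$, separated by a gap of length $2|M|-\eta R>\eta R$. Hence the clusters are obtained by cutting the ordered values $a_1,\dots,a_{m-1}$ at their unique largest spacing. At most two values of $(\epsilon_1,\dots,\epsilon_{m-1})$ are therefore compatible with $\mc M_1$. These signs are independent of $B$, and (M3) gives $M^2\le3(B^2+\sqrt m\,V+U/n^2)$. Consequently
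\[
\Ec(M^2;\mc M_1)\le3\cdot2^{2-m}(V+\sqrt m\,V+U/n^2)\le C\Delta' .
\]

On $\mc M_2\cap\mc B$, condition (M3) gives $|M|\le2m\sqrt V+2\eta|M|$, so $|M|\le4m\sqrt V$. By (M2), $a_i\le|M|+3R\le7|M|$ for all $i\le m$, whence $W\le CmV$. Thus $M^2\le Cm^3V^2/W$, and by (\ref{wrong}) this event contributes at most $C\Delta$.

\medskip\noindent\textit{Step 2: The event $\mc C$.} On $\mc C\cap\mc B$ we have $|B|\le\sqrt2\,mr<|D|/2$, and hence $|A|>|D|/2>\sqrt m\,S_1$. Since $S_1^2=mU-A^2$, this gives $A^2>m^2U/(m+1)>(m-1)U$. By (\ref{signs}), all $\epsilon_i$ agree. Moreover, $V\le2r^2\le D^2/(50m^2)\le U$. Therefore
\begin{equation}
\label{Cbound}
\Ec(B^2;\mc C\cap\mc B)\le2^{1-m}V\eins(V\le U)\le\min\Bigl(\frac{U^2}{mW},\,C\Delta'\Bigr).
\end{equation}

On $\mc C$ we also have $V=n^{-2}\sum_jY_j^2\le2t+2q$, so that $W\le5\eta^{-3}U$. By the first inequality in (\ref{tail}),
\[
\Ec(\wt\mu^2;\mc C\setminus\mc B)\le25\eta^{-6}e^{-m^2/3}\frac{U^2}{W}\le\frac{U^2}{mW}.
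\]
Add this, (\ref{Mbound}) and (\ref{Cbound}) to (\ref{cond1}) with $c=1$. By (\ref{theta}) we obtain $\Ec\wt\mu^2\le U-(1-17/m)U^2/W$. Hence, by (\ref{cs}),
\begin{equation}
\label{ubound}
\Var(\wt\mu)\le u-(1-17/m)(u-v_*)<u .
\end{equation}

\medskip\noindent\textit{Step 3: The remaining loss outside $\mc A$.} Let $\mc O=\mc B\setminus(\mc M\cup\mc C)$, so that $\wt\mu=\wh\mu_1$ on $\mc O$. Define
\[
\mc E_0=\Bigl\{0<\max_{i\le m}a_i\le(1+\eta/4)\min_{i\le m}a_i\Bigr\}.
\]
We claim that
\begin{equation}
\label{outside}
\Ec(\wh\mu_1^2;\mc O\setminus\mc A)\le2^{1-m}mU\eins_{\mc E_0}+C\Delta' .
\end{equation}
Suppose that $\mc O\setminus\mc A$ occurs. If $|A|\le40m\sqrt V$, then $mU\le2A^2\le Cm^2V$, and hence $mU\le Cm^3V^2/W$.

If $|A|>40m\sqrt V$, then $|D|\ge\frac{39}{40}|A|>10mr$. Also $S_1^2<U/10$, so that $4mS_1^2<A^2/2<D^2$. As $\mc C$ does not occur, we must have $s<\eta^3t$. Here $t\le2(V+q)\le A^2$. Therefore
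\[
\max_i|X_i-A|\le m\sqrt s\le m\eta^{3/2}|A|\le\eta|A|/10,
\]
which implies $\mc E_0$. In both cases (\ref{outside}) follows from Lemma~\ref{second}(iii).

\medskip\noindent\textit{Step 4: The gain on $\mc A$.} Put $a^*=\max_{i<m}a_i$ and
\[
\mc E=\Bigl\{0<a^*\le(1+\eta/4)\min_{i<m}a_i,\quad a_m\le2a^*\Bigr\}\supset\mc E_0 .
\]
We claim that
\begin{equation}
\label{inside}
\Ec(\wh\mu_1^2;\mc O\cap\mc A)\le\frac{UV}{W}\eins_{\mc E^c}+\frac{CV}{m}\eins_{\mc E}+C\Delta .
\end{equation}
On $\mc E^c$ this is Lemma~\ref{second}(i). The same lemma suffices on $\mc E$ if $\sqrt V>a^*/2$, because then $UV/W\le U\le8V/m$.

Now assume $\mc E$ and $\sqrt V\le a^*/2$. Suppose that each sign occurs at least $m/3$ times among $\epsilon_1,\dots,\epsilon_{m-1}$, and that $|B|\le m^{1/4}\sqrt{V/2}$. Then $\mc B$ occurs, and
\[
(1-\eta/4)a^*\le R\le a^*,\qquad|M|\le\eta a^*/8,\qquad r\le a^*/2,\qquad|B|\le m^{1/4}r .
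\]
Also $|X_i-M|\ge(1-3\eta/8)a^*$ for $i<m$. Thus (M1)--(M3) hold, and $\mc O$ does not occur. By Hoeffding's inequality, it follows that $\Pc(\mc O)\le4e^{-\sqrt m/4}$. Since $B^2\le m^2V$ on $\mc O$, Lemma~\ref{second}(ii) bounds the left side of (\ref{inside}) by $Cm^5e^{-\sqrt m/4}(V+U/n^2)$. This proves the claim.

\medskip\noindent\textit{Step 5: Integration.} Adding (\ref{tail}), (\ref{Mbound}), (\ref{Cbound}), (\ref{outside}) and (\ref{inside}) yields
\begin{equation}
\label{total}
\Ec\wt\mu^2\le\Bigl(V-\frac{V^2}{W}\Bigr)\eins_{\mc E^c}+\frac{CV}m\eins_{\mc E}+2^{1-m}mU\eins_{\mc E_0}+C\Delta' .
\end{equation}
Let $p=P(\mc E)$. The event $\mc E_0$ is invariant under permutations of the $a_i$, and $mU$ is the average of the $a_i^2$. Hence
\begin{equation}
\label{loo}
E(mU;\mc E_0)=E(a_m^2;\mc E_0)\le E(a_m^2;\mc E)\le p\,\sigma_1^2 .
\end{equation}
For the last inequality, condition on $a_1,\dots,a_{m-1}$ and use $E(a_m^2;a_m\le x)\le\sigma_1^2P(a_m\le x)$.

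Put $g=v-v_*=v^2/(u+v)$. Whenever $n\ge m$, the order constraint gives
\begin{equation}
\label{order}
\sigma_1^2\le nv,\qquad u/n^2\le v/n,\qquad g\ge\frac{mv}{2n}.
\end{equation}
Since $V$ is independent of $\mc E$, the Cauchy--Schwarz inequality gives $E(V^2/W;\mc E^c)\ge(1-p)^2g$. Absorb the term $V^2/(mW)$ of $\Delta'$ into the first two terms of (\ref{total}) and take expectations. We obtain
\begin{equation}
\label{vbound}
\frac{\Var(\wt\mu)}{v}\le1-p\Bigl(1-\lambda-\frac{C_1}m\Bigr)-(1-p)^2\frac{m}{4n}+C_1\Bigl(\frac1n+\frac{\sqrt m}{2^m}\Bigr)
\end{equation}
with an absolute constant $C_1$.

\medskip\noindent\textit{Step 6: Proof of (i).} For $n\le m$, apply Theorem~\ref{first}. For $n>m$ we may assume $m\ge m_0$, by taking the constant in the theorem to be at least $m_0$.

Suppose first that $n\ge2^{m/3}$ and $\lambda\le1-(C_1+1)/m$. Then (\ref{vbound}) gives
\[
\frac{\Var(\wt\mu)}v-1\le-\frac pm-(1-p)^2\frac m{4n}+\frac{2C_1\sqrt m}{n}.
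\]
For large $m$ the right side is negative. If $p\le1/2$, the second term outweighs the third. If $p>1/2$, the first term does. Together with (\ref{ubound}), this proves (i) in this range.

Suppose next that $m<n<2^{m/3}$, so that $\wh\mu^*=\wh\mu_1$. Then $\Var(\wh\mu_1)<u$ by (\ref{cond1}) and (\ref{theta}). For all $n>m\ge m_0$, Lemma~\ref{second} together with (\ref{cs}) and (\ref{order}) gives
\begin{equation}
\label{plain}
\Var(\wh\mu_1)\le v-(1-C/m)g+2^{1-m}(\sigma_1^2+v).
\end{equation}
By (\ref{order}), the last term is at most $8n^22^{-m}g/m$, which is at most $8g/m$ in the present range. Hence $\Var(\wh\mu_1)<v$.

\medskip\noindent\textit{Step 7: Proof of (ii).} In all cases $\Var(\wh\mu^*)\le u\le(1+n/m)v_*$. This proves (ii) for $k<m_0$, with a constant depending only on $m_0$. So let $k\ge m_0$.

If $u\le v$, then $u-v_*\le v_*$. Theorem~\ref{first} and (\ref{ubound}) then give $\Var(\wh\mu^*)\le(1+17/k)v_*$.

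Finally let $v<u$. Then $n>m$ and $v\le2v_*$. By (\ref{plain}) for $\wh\mu_1$, and by (\ref{total}) and (\ref{cs}) for $\wt\mu$,
\begin{equation}
\label{last}
\Var(\wh\mu^*)\le(1+C/m)v_*+2^{1-m}\sigma_1^2 .
\end{equation}
Since $\sigma_1^2\le(m+n)v_*$, the right side is at most $(1+\lambda+C/m)v_*$. Outside the range (\ref{range}) we have $\min(\lambda,1/\lambda)\le C/m$, and (ii) follows.

Inside that range there are two cases. If $u\le mv$, then $\sigma_1^2\le2m^2v_*$, and (\ref{last}) suffices. If $u>mv$, then $v\le(1+1/m)v_*$, and (\ref{vbound}) gives
\[
\Var(\wt\mu)\le(1-p+p\lambda+C/m)\,v\le(1+C/m)\max(1,\lambda)\,v_* .
\]
This completes the proof. \hfill$\qed$

\end{document}
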